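# Chiseling with Slack: A Short Proof of Valid Subgroup Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

*Chiseling*, introduced by Cheng, Spector and Janson (2025), searches for a subgroup with a positive mean response by shrinking a region of covariate space and testing it along the way. Their main theorem bounds the asymptotic probability of reporting a null subgroup by the nominal level, however the shrinking is steered. The proof is long, mostly because each critical value depends recursively on variance estimates computed from data that are still hidden. We give a short, self-contained proof. It tracks the *slack*, the amount by which a test misses rejection. One deterministic lemma shows that small relative errors in the variances cause only small relative errors in the slack, and a counting inequality controls the moments of the selected regions. The only substantial outside result is the Berry–Esseen theorem. The argument gives both the fixed-distribution and the triangular-array forms of the theorem. It also shows that the latter does not require discarding information from much larger earlier tests.

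## 1 Introduction

### 1.1 Motivation

Suppose a trial suggests that a treatment helps some patients, and the investigators want to name that group and certify its benefit using the same data. Chiseling (Cheng, Spector and Janson, 2025; henceforth CSJ) lets them do so. They start from the whole population and repeatedly cut part of it away. Observations that have been cut away may guide later cuts, and those that remain are used for testing. The first region to pass its test is reported.

Why is this valid? Given what has been revealed, the remaining observations are an i.i.d. sample from the current region. The failure of the earlier tests places an upper bound on their sum, so a truncated normal quantile should be the right critical value.

Two obstacles separate this explanation from a proof. First, the upper bound involves every earlier variance estimate, so it depends on the hidden data. Second, the normal approximation needs moment bounds on regions chosen by an arbitrary algorithm. Most of the proof in CSJ is devoted to these two points.

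### 1.2 Our contribution

We reprove the main theorem of CSJ, "Validity for general $Y$" in their Section 3.6, together with its triangular-array form in their Appendix D.4. No assumption is added, and none of their lemmas is invoked. The proof is shorter because of three replacements.

| Step | In CSJ | Here |
|---|---|---|
| Estimated variances | Four lemmas on critical values, resting on ten lemmas about convergence in bounded metrics (Appendices E.2, F.4) | One deterministic bound on the slack (Lemma 6) |
| Moments of tested regions | Splitting and consolidating runs to compare region masses with uniform order statistics (Appendix E.4) | A one-line count (Lemma 3) |
| Combining the tests | Backward induction with recursive error terms, and a limit theorem for truncated laws (Appendices D.2, F.1, F.3) | A telescoping sum (Lemma 4) |

The result is also somewhat stronger. To allow very small subgroups, CSJ modify their test so that it ignores earlier stages with much larger samples. They explain that the obstacle is variance estimation. Our proof works whichever earlier stages are retained, so it covers the unmodified test too. Their exact result for binary outcomes follows in one more paragraph. We do not treat their separate extension to cross-fitted augmented inverse probability weighting (AIPW).

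### 1.3 Related work

The only earlier proof we know of is that of CSJ. We first describe what we keep from it, and then the older ideas on which both proofs rest.

**The original argument.** The method and the theorems are due to CSJ. So is the plan of analyzing a known-variance oracle by the Berry–Esseen theorem, then using anti-concentration to show that the real procedure agrees with it. The weights in Lemma 4 appear in their induction. The main new ingredients are Lemmas 3 and 6.

**Stopping sets.** The fact that points in an unexplored region remain i.i.d. goes back to work on statistically equivalent blocks (Tukey, 1947; Fraser, 1951). Its Poisson analogue is the spatial strong Markov property; see Last and Molchanov (2022). Gao (2025) uses a related property for randomization tests after choosing a biomarker cutoff. Our proof of Lemma 2 is the standard argument for such statements.

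**Sequential and selective testing.** The product form of the error budget comes from Šidák (1967), and Tian and Ramdas (2021) study an online version. Zhao, Small and Su (2019) exploit the fact that one-sided tests in exponential families remain conservative after truncation. Tibshirani et al. (2018) study plug-in variances for truncated Gaussian tests after model selection.

## 2 Problem statement: the Type I error of chiseling

Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i=1,\dots,n$, be i.i.d. with law $P$. For a region $\mathcal R\subseteq\mathcal X$, put $\mu(\mathcal R)=\mathbb E[Y\mid X\in\mathcal R]$, where $(X,Y)$ is a fresh draw from $P$. Reporting a region with $\mu(\mathcal R)\le0$ is a Type I error, and reporting $\emptyset$ is not. Other cutoffs reduce to $0$ by shifting $Y$. In a randomized experiment, $Y$ is the inverse probability weighted outcome.

**Regions.** Let $\mathcal R_0=\mathcal X$, and let $\mathcal F_0$ be generated by any auxiliary randomness independent of the data. Write $I_t=\{i:X_i\in\mathcal R_t\}$ and $n_t=|I_t|$. At each stage $t=0,\dots,m$, the analyst chooses an $\mathcal F_t$-measurable score $f_t:\mathcal X\to\mathbb R$ and cap $\gamma_t\in\mathbb R\cup\{\infty\}$. These determine

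$$
\mathcal R_{t+1}=\Big\{x\in\mathcal R_t: f_t(x)>\gamma_t\wedge\min_{i\in I_t}f_t(X_i)\Big\},\qquad
\mathcal F_{t+1}=\sigma\big(\mathcal F_t,(i,Z_i)_{i\in I_t\setminus I_{t+1}}\big).
$$

We regard the whole sequence as defined even if a test rejects early.

**Levels.** The analyst also chooses $\mathcal F_t$-measurable levels $\alpha_t\in[0,1]$ subject to the budget

$$
\prod_{t=0}^m(1-\alpha_t)\ge1-\alpha. \tag{1}
$$

We take $\alpha<1$, since otherwise there is nothing to prove. The *tested* stages are $\mathcal T=\{t:\alpha_t>0\}$. For general outcomes we impose the following constraint from CSJ.

**Constraint 1 (Smallest level).** There is a fixed $\alpha_{\min}\in(0,1)$ such that $\alpha_t\ge\alpha_{\min}$ for all $t\in\mathcal T$.

Together with (1), this gives $|\mathcal T|\le K$ for an integer $K\ge1$ depending only on $\alpha$ and $\alpha_{\min}$.

**Tests.** Put $S_t=\sum_{i\in I_t}Y_i$ and $\hat V_t=n_t^{-1}\sum_{i\in I_t}(Y_i-S_t/n_t)^2$. The truncated normal quantile, clipped at zero, is

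$$
q_a(x)=\Big(\Phi^{-1}\big((1-a)\Phi(x)\big)\Big)_+=\Phi^{-1}\Big(\tfrac12\vee(1-a)\Phi(x)\Big). \tag{2}
$$

Let $W_t\subseteq\{0,\dots,t-1\}$ be an $\mathcal F_t$-measurable *window* of earlier stages. Define recursively

$$
M_t=\min_{u\in W_t}\frac{n_uC_u-(S_u-S_t)}{n_t},\qquad
C_t=\sqrt{\hat V_t/n_t}\;\,q_{\alpha_t}\Big(M_t\sqrt{n_t/\hat V_t}\Big). \tag{3}
$$

Chiseling reports $\mathcal R_{\hat\tau}$, where $\hat\tau=\min\{t:S_t/n_t>C_t\}$ and $\mathcal R_\infty=\emptyset$.

The test in the main text of CSJ has $W_t=\{0,\dots,t-1\}$. The studentized test in their Appendix D.4 has $W_t=\{u<t:n_t\ge p\,n_u\}$ for a fixed $p\in(0,1)$.

If $\hat V_t$ is zero or undefined at a tested stage, the output may be defined arbitrarily, since our bound counts that whole event as a failure. Otherwise, because the samples are nested, (3) is well defined through the last tested stage. Undefined tests after that stage accept.

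**Notation and conventions.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $Qh$ for $\int h\,dQ$. Let $P_t=P(\,\cdot\mid X\in\mathcal R_t)$. Under $P_t$, the outcome has mean $\mu_t$, variance $V_t$ and kurtosis $\kappa_t=P_t(Y-\mu_t)^4/V_t^2\ge1$. Set $\kappa_t=\infty$ if this ratio is undefined or $n_t=0$. An empty minimum is $\infty$ and an empty maximum is $0$. Random functions are jointly measurable. In limits, everything except $\alpha$, $\alpha_{\min}$ and $p$ may depend on $n$, unless stated otherwise.

## 3 Methodology

### 3.1 Overview of our approach

We compare chiseling with an oracle that uses the true variances. The oracle's thresholds are functions of the revealed data, so the ordinary normal approximation controls its error. The same approximation shows that its statistics rarely land near their thresholds. When they do not, a deterministic calculation shows that the oracle and the real procedure stop at the same stage.

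This section states the steps. Appendices A and B contain the complete proofs.

### 3.2 Untarnished subgroups and their moments

The starting point is the property that CSJ call *untarnishedness*.

**Lemma 2 (The hidden sample).** *For each $t$, both $\mathcal R_t$ and $I_t$ are $\mathcal F_t$-measurable. Almost surely on $\{n_t\ge1\}$, the law $P_t$ is well defined and, given $\mathcal F_t$, the points $(Z_i)_{i\in I_t}$ are i.i.d. from $P_t$.*

See Appendix B.1 for the proof. The lemma also controls the moments of the tested regions. The quantity $n_tP_th$ is the conditional expectation of a sum over the hidden points. When $h\ge0$, that sum is at most the sum over all the points.

**Lemma 3 (Moment transfer).** *Suppose $|\mathcal T|\le K$ and $n_t\ge pn$ for all $t\in\mathcal T$. Then for every fixed measurable $h\ge0$,*

$$
\mathbb E\Big[\max_{t\in\mathcal T}P_th\Big]\le\frac Kp\,Ph .
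$$

See Appendix B.2. With this inequality we never need to study the probability mass of a region.

### 3.3 General framework: a pathwise budget inequality

The next lemma combines the errors of the individual tests. It involves no probability.

**Lemma 4 (Budget inequality).** *Assume (1), and put $w_t=(1-\alpha)/\prod_{u\le t}(1-\alpha_u)\in(0,1]$. For any $\mathcal N\subseteq\mathcal T$ and $\tau\in\mathcal T\cup\{\infty\}$,*

$$
\mathbf 1\{\tau\in\mathcal N\}\le\alpha+\sum_{t\in\mathcal N}w_t\,e_t,
\qquad\text{where } e_t=\mathbf 1\{\tau=t\}-\alpha_t\mathbf 1\{\tau\ge t\}. \tag{4}
$$

*Equality holds if $\mathcal N=\mathcal T$ and (1) is an equality.*

See Appendix B.3. We will take $\tau$ to be the first rejection and $\mathcal N$ the tested stages whose regions are null. It then suffices to bound $\mathbb E[e_t\mid\mathcal F_t]$. This is a difference of two probabilities, so we never divide an approximation error by the probability of reaching stage $t$.

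### 3.4 The tests in terms of slack

Multiplying (3) by $n_t$ gives a simpler recursion.

**Definition 5 (Slack).** Given positive *scales* $s_t$, define

$$
D_t=\min_{u\in W_t}d_u,\qquad
c_t=s_t\,q_{\alpha_t}\Big(\frac{S_t+D_t}{s_t}\Big),\qquad
d_t=c_t-S_t, \tag{5}
$$

and let $\tau=\min\{t:d_t<0\}$. We call $d_t$ the *slack* at stage $t$.

Since $q_0(x)=x_+$, an untested stage has

$$
d_t=D_t\vee(-S_t), \tag{6}
$$

whatever its scale. Thus scales need only be specified on $\mathcal T$. An untested stage also cannot be the first with negative slack, so $\tau\in\mathcal T\cup\{\infty\}$.

The scales $\hat s_t=(n_t\hat V_t)^{1/2}$ reproduce (3), with $\hat c_t=n_tC_t$ and $S_t+\hat D_t=n_tM_t$. The *oracle* uses $s_t=(n_tV_t)^{1/2}$. Hats distinguish the first run from the second.

**Lemma 6 (Stability).** *For each $\delta>0$ there is $\varepsilon\in(0,\frac12]$, depending only on $\delta$, $\alpha_{\min}$ and $K$, with the following property. Consider two runs of (5) with the same real numbers $S_t$, windows and levels, but with scales $s_t$ and $\hat s_t$. Suppose that Constraint 1 holds, $|\mathcal T|\le K$, and*

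$$
|d_t|\ge\delta s_t\quad\text{and}\quad|\log(\hat s_t/s_t)|\le\varepsilon\qquad\text{for all }t\in\mathcal T. \tag{7}
$$

*Then $\hat\tau=\tau$.*

See Appendix B.4. The idea is to measure the error in the slack *relative to the slack itself*. Relative error is not increased by the minimum in (5) or the maximum in (6). Untested stages therefore cost nothing, however many there are, and each tested stage costs a constant factor. The scales of different stages are never compared, which is why the windows can be arbitrary.

### 3.5 Main validity results

We begin with the oracle.

**Proposition 7 (Oracle error).** *Assume Constraint 1. If $r>0$ and $\kappa_t/n_t\le r^2$ for all $t\in\mathcal T$ almost surely, then $\mathbb P(\mu(\mathcal R_\tau)\le0)\le\alpha+2Kr$.*

See Appendix A.1. Combining this with Lemma 6 gives the main theorem.

**Theorem 8 (Validity for general $Y$).** *Run chiseling with any windows, under Constraint 1. Suppose one of the following holds.*

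1. *The law $P$ is fixed, $\mathbb E Y^4<\infty$, and $\operatorname{Var}(Y\mid X)>0$ almost surely. For a fixed $p\in(0,1)$, every $t\in\mathcal T$ has $n_t\ge pn$.*
2. *Both $\max_{t\in\mathcal T}P_tY^4$ and $\max_{t\in\mathcal T}V_t^{-1}$ are bounded in probability, and $\min_{t\in\mathcal T}n_t\to\infty$ in probability.*
3. *$\max_{t\in\mathcal T}\kappa_t/n_t\to0$ in probability.*

*Then*

$$
\limsup_{n\to\infty}\ \mathbb P\big(\mu(\mathcal R_{\hat\tau})\le0\big)\le\alpha .
$$

See Appendix A.2. Case 1 with full windows is the main-text theorem of CSJ. Case 2 with $W_t=\{u<t:n_t\ge pn_u\}$ is their triangular-array theorem, "Error control for empirical test."

**Remark 9 (Untested stages).** The lemma "Index reduction for truncation" in CSJ deletes untested stages from the minimum in (3). This is harmless for full windows, but it can change the restricted test. Take $p=\frac12$, $(n_0,n_1,n_2)=(100,60,40)$ and $\mathcal T=\{0,2\}$. Then $W_1=\{0\}$ and $W_2=\{1\}$, so $D_2=d_0\vee(-S_1)$ is finite. Deleting stage 1 makes it infinite. Theorem 8 covers the test with or without this deletion.

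Finally, let $Y$ be binary, with cutoff $\pi\in(0,1)$. Here CSJ reject when $S_t>c_t$, with thresholds defined as follows. Put $b_t=\min_{u<t}\{c_u-(S_u-S_t)\}$ and let $B\sim\mathrm{Binomial}(n_t,\pi)$. Then $c_t$ is the $(1-\alpha_t)$-quantile of $B$ given $B\le b_t$, independently randomized so that $\mathbb P(B>c_t\mid B\le b_t)=\alpha_t$. If $b_t<0$, an earlier test has rejected, and we set $c_t=\infty$.

**Theorem 10 (Validity and tightness for binary $Y$).** *Let $\tau$ be the first rejection of these tests. Under (1) alone, $\mathbb P(\mu(\mathcal R_\tau)\le\pi)\le\alpha$. Equality holds if $\mathbb E[Y\mid X]=\pi$ almost surely and (1) is an equality, provided the tested regions have positive mass, so that their means are defined.*

See Appendix A.3.

## 4 Discussion

The proof uses two approximations at each tested stage: the hidden sum is nearly normal, and its variance is estimated with small relative error. The effect of those estimation errors on later stages is handled deterministically. Several questions remain.

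- *Can Constraint 1 be removed?* We use it to bound the number of tests and the slope of the normal quantile function. Spending a tiny level at every stage would need a different argument.
- *What is the true rate?* When $\kappa_t/n_t\le r^2$ on $\mathcal T$, optimizing (10) below gives an excess error of order $r^{1/(K+1)}$. We do not expect this to be sharp.
- *Does the argument extend to AIPW?* Cross-fitting perturbs the sums as well as the scales, so Lemma 6 would have to allow for both.

## Appendix A: Proofs of main results

We use the Berry–Esseen theorem in the following form. If $\xi_1,\dots,\xi_k$ are i.i.d. with mean $0$ and variance $1$, then

$$
\sup_x\Big|\mathbb P\Big(k^{-1/2}\sum_{i=1}^k\xi_i\le x\Big)-\Phi(x)\Big|\le\frac{\mathbb E|\xi_1|^3}{\sqrt k}.
$$

Shevtsova (2007) proves this with an extra factor $0.7056$ on the right. By Cauchy–Schwarz, $\mathbb E|\xi_1|^3\le(\mathbb E\xi_1^4)^{1/2}$. Hence, by Lemma 2, on the event $\{\kappa_t/n_t\le r^2\}$,

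$$
\sup_x\Big|\mathbb P(S_t\le x\mid\mathcal F_t)-\Phi\Big(\frac{x-n_t\mu_t}{s_t}\Big)\Big|\le r. \tag{8}
$$

### A.1 Proof of Proposition 7

For $u<t$ we have $S_t+d_u=c_u-(S_u-S_t)$, and $S_u-S_t$ is a sum of revealed outcomes. By induction, the oracle threshold $c_t$ and the quantity $b_t=S_t+\min_{u<t}d_u$ are therefore $\mathcal F_t$-measurable. Since $\{\tau\ge t\}=\{S_t\le b_t\}$,

$$
e_t=(1-\alpha_t)\mathbf 1\{S_t\le b_t\}-\mathbf 1\{S_t\le b_t\wedge c_t\}.
$$

Let $\mathcal N=\{t\in\mathcal T:\mu_t\le0\}$. We claim that $\mathbb E[e_t\mid\mathcal F_t]\le2r$ on $\{t\in\mathcal N\}$. If $b_t\le c_t$, then $e_t\le0$. Otherwise put $\theta=-n_t\mu_t/s_t\ge0$. Then

$$
\frac{\Phi(c_t/s_t+\theta)}{\Phi(b_t/s_t+\theta)}
\ \ge\ \frac{\Phi(c_t/s_t)}{\Phi(b_t/s_t)}
\ \ge\ \frac{\Phi(c_t/s_t)}{\Phi((S_t+D_t)/s_t)}
\ \ge\ 1-\alpha_t .
$$

These inequalities use, in order, the concavity of $\log\Phi$, the bound $b_t\le S_t+D_t$, and (2). Applying (8) at $b_t$ and at $c_t$ proves the claim.

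Both $w_t$ and $\{t\in\mathcal N\}$ are $\mathcal F_t$-measurable. Taking expectations in (4) gives $\mathbb P(\tau\in\mathcal N)\le\alpha+2r\,\mathbb E|\mathcal N|\le\alpha+2Kr$. ∎

### A.2 Proof of Theorem 8

**Case 1 implies case 2.** Lemma 3 with $h=Y^4$ shows that $\max_{t\in\mathcal T}P_tY^4$ is bounded in probability. Next, let $v(X)=\operatorname{Var}(Y\mid X)$ and $\lambda>0$. The law of total variance gives $V_t\ge\lambda P_t(v\ge\lambda)$. By Markov's inequality and Lemma 3 with $h=\mathbf 1\{v<\lambda\}$,

$$
\mathbb P\Big(\min_{t\in\mathcal T}V_t<\frac\lambda2\Big)
\le\mathbb P\Big(\max_{t\in\mathcal T}P_t(v<\lambda)>\frac12\Big)
\le\frac{2K}{p}\,P(v<\lambda).
$$

The right side does not depend on $n$ and tends to $0$ as $\lambda\downarrow0$. Finally, $\min_{t\in\mathcal T}n_t\ge pn\to\infty$.

**Case 2 implies case 3.** This follows from $\kappa_t\le16\,P_tY^4/V_t^2$.

**Case 3 implies the conclusion.** Fix $\delta,r>0$, and take $\varepsilon$ from Lemma 6. Suppose first that $\kappa_t/n_t\le r^2$ for all $t\in\mathcal T$ almost surely. We bound the conditional probability that (7) fails at a tested stage.

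Since $d_t=c_t-S_t$ with $c_t$ measurable with respect to $\mathcal F_t$, and $\varphi\le\frac12$, inequality (8) gives

$$
\mathbb P(|d_t|<\delta s_t\mid\mathcal F_t)\le\delta+2r.
$$

For the scales, put $\xi_i=(Y_i-\mu_t)/\sqrt{V_t}$ for $i\in I_t$, and let $\bar\xi$ be their average. Then

$$
\hat s_t^2/s_t^2-1=\frac1{n_t}\sum_{i\in I_t}(\xi_i^2-1)-\bar\xi^{\,2}.
$$

By Lemma 2 and Cauchy–Schwarz,

$$
\mathbb E\big[\,|\hat s_t^2/s_t^2-1|\ \big|\ \mathcal F_t\big]\le\sqrt{\kappa_t/n_t}+1/n_t\le2r. \tag{9}
$$

So $|\hat s_t^2/s_t^2-1|\le\varepsilon$ except with conditional probability at most $2r/\varepsilon$. Since $\varepsilon\le\frac12$, this inequality implies $\hat s_t>0$ and $|\log(\hat s_t/s_t)|\le\varepsilon$.

The events $\{t\in\mathcal T\}$ are $\mathcal F_t$-measurable, and at most $K$ of them occur. Thus (7) fails with probability at most $K(\delta+2r+2r/\varepsilon)$. When (7) holds, Lemma 6 gives $\hat\tau=\tau$. By Proposition 7, the Type I error is at most $\alpha+K(\delta+4r+2r/\varepsilon)$.

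In general, apply this bound to the levels $\alpha_t\mathbf 1\{\kappa_t/n_t\le r^2\}$, keeping the same regions and windows. These levels are adapted and satisfy (1) and Constraint 1. They equal the original levels unless $\max_{t\in\mathcal T}\kappa_t/n_t>r^2$. Therefore

$$
\mathbb P\big(\mu(\mathcal R_{\hat\tau})\le0\big)\le\alpha+K\Big(\delta+4r+\frac{2r}\varepsilon\Big)+\mathbb P\Big(\max_{t\in\mathcal T}\frac{\kappa_t}{n_t}>r^2\Big). \tag{10}
$$

Let $n\to\infty$, then $r\downarrow0$, then $\delta\downarrow0$. ∎

### A.3 Proof of Theorem 10

Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the quantile randomizations of stages before $t$. Then $b_t$ is $\mathcal G_t$-measurable and $\{\tau\ge t\}=\{S_t\le b_t\}$. By Lemma 2, given $\mathcal G_t$, the sum $S_t$ is $\mathrm{Binomial}(n_t,\mu_t)$ and independent of $c_t$. Its support lies within that of $B$, so $\tau\in\mathcal T\cup\{\infty\}$ almost surely.

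If $b_t<0$, then $e_t=0$. Suppose $b_t\ge0$ and $\mu_t\le\pi$. The ratio of the mass function of $S_t$ to that of $B$ is nonincreasing, and it remains so after both are conditioned to be at most $b_t$. The first truncated law is thus stochastically smaller than the second. Hence $\mathbb E[e_t\mid\mathcal G_t]\le0$, with equality if $\mu_t=\pi$.

Taking expectations in Lemma 4 with $\mathcal N=\{t\in\mathcal T:\mu_t\le\pi\}$ proves both claims. ∎

## Appendix B: Proofs of supporting lemmas

### B.1 Proof of Lemma 2

The claim holds at $t=0$. Assume it at $t$ and condition on $\mathcal F_t$. For $J\subseteq I_t$, put $\zeta_J=\gamma_t\wedge\min_{j\in J}f_t(X_j)$. The newly revealed set $I_t\setminus I_{t+1}$ equals $J$ exactly when

$$
f_t(X_j)\le\zeta_J\ \text{ for all }j\in J,
\qquad\text{and}\qquad
f_t(X_i)>\zeta_J\ \text{ for all }i\in I_t\setminus J .
$$

This description includes ties and $J=\emptyset$. On this event $\mathcal R_{t+1}=\mathcal R_t\cap\{f_t>\zeta_J\}$, which proves the measurability claim.

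Now also condition on $(Z_j)_{j\in J}$. This fixes $\zeta_J$ and decides the first requirement, while the other points remain i.i.d. from $P_t$. The second requirement restricts each of them separately to $\{f_t>\zeta_J\}$. Given that it holds, they are therefore i.i.d. from $P_t(\,\cdot\mid f_t>\zeta_J)=P_{t+1}$. If that set has mass zero and $J\ne I_t$, the requirement has probability zero. The finitely many choices of $J$ partition the sample space, which completes the induction. ∎

### B.2 Proof of Lemma 3

Since $\{t\in\mathcal T\}\in\mathcal F_t$, Lemma 2 gives

$$
pn\,\mathbb E\Big[\max_{t\in\mathcal T}P_th\Big]
\le\mathbb E\sum_{t\in\mathcal T}n_tP_th
=\mathbb E\sum_{t\in\mathcal T}\sum_{i\in I_t}h(Z_i)
\le Kn\,Ph. \qquad ∎
$$

### B.3 Proof of Lemma 4

With $w_{-1}=1-\alpha$, we have $\alpha_tw_t=w_t-w_{t-1}$. Hence

$$
\sum_{t\in\mathcal N}\alpha_tw_t\mathbf 1\{\tau\ge t\}\le w_{\tau\wedge m}-(1-\alpha).
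$$

The right side of (4) is therefore at least

$$
1-w_{\tau\wedge m}\mathbf 1\{\tau\notin\mathcal N\}\ \ge\ \mathbf 1\{\tau\in\mathcal N\}.
$$

If $\mathcal N=\mathcal T$, the first display is an equality, and $\tau\notin\mathcal N$ forces $\tau=\infty$. If also $w_m=1$, the second display is an equality too. ∎

### B.4 Proof of Lemma 6

Let $L\ge1$ be a Lipschitz constant for $\Phi^{-1}$ on $[\frac12,\frac12\vee(1-\alpha_{\min})]$. By (2), for every $a\ge\alpha_{\min}$,

$$
|q_a(x)-q_a(y)|\le L\,|\Phi(x)-\Phi(y)|\qquad\text{and}\qquad0\le q_a\le L. \tag{11}
$$

Set $A=L\big(1+(3+L)/\delta\big)$ and $\varepsilon=(2A)^{-K}$.

Call $y,y'\in(0,\infty]$ *$\eta$-close* if $e^{-\eta}y\le y'\le e^\eta y$. Closeness is preserved by taking minima of corresponding terms, and by taking the maximum with a common real number.

We prove by induction on $t$ that either both runs have already stopped at the same stage, or

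$$
d_u\text{ and }\hat d_u\text{ are positive and $\eta$-close for all }u<t,
\qquad\text{where }\eta=(2A)^{|\{u\in\mathcal T:\,u<t\}|}\,\varepsilon. \tag{12}
$$

At $t=0$ this is vacuous, and at $t=m+1$ it gives $\hat\tau=\tau$. Assume (12) at some $t\le m$. Then $D_t$ and $\hat D_t$ are $\eta$-close.

**Untested stage.** By (6), $d_t$ and $\hat d_t$ are positive and $\eta$-close, so (12) holds at $t+1$.

**Tested stage.** At most $K-1$ tested stages precede $t$, so $\varepsilon\le\eta\le1/(2A)\le\frac12$. Consider $x=(S_t+D)/s$ as a function of $(\log D,\log s)$. The two partial derivatives of $\Phi(x)$ are

$$
(x-S_t/s)\,\varphi(x)\qquad\text{and}\qquad-x\,\varphi(x).
$$

Since $|x|\varphi(x)\le\frac12$ and $\varphi\le\frac12$, their absolute values sum to at most $1+|S_t|/(2s)$.

Along the segment from $(\log D_t,\log s_t)$ to $(\log\hat D_t,\log\hat s_t)$, each coordinate changes by at most $\eta$, and $s\ge s_t/2$. The endpoint values $x_t$ and $\hat x_t$ therefore satisfy

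$$
|\Phi(\hat x_t)-\Phi(x_t)|\le\eta\,(1+|S_t|/s_t).
$$

This also holds when $D_t=\hat D_t=\infty$, since the left side is then zero. Using (11) and $|\hat s_t-s_t|\le2\eta s_t$, we get

$$
|\hat d_t-d_t|
\ \le\ L\,|\hat s_t-s_t|+L\,s_t\,|\Phi(\hat x_t)-\Phi(x_t)|
\ \le\ L\eta\,(3s_t+|S_t|)
\ \le\ A\eta\,|d_t| .
$$

The last step uses $|S_t|=|c_t-d_t|\le Ls_t+|d_t|$ and $s_t\le|d_t|/\delta$.

Since $d_t\ne0$ and $A\eta\le\frac12$, the two slacks have the same strict sign. If they are negative, both runs stop at $t$. If they are positive, they are $2A\eta$-close, because $|\log(1+y)|\le2|y|$ for $|y|\le\frac12$. Then (12) holds at $t+1$, which completes the induction. ∎
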